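\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,framed,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\mathrm{er}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Nat}{\mathtt{Nat}}
\newcommand{\DS}{\mathtt{DS}}
\newcommand{\VC}{\mathtt{VC}}

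\title{Query Complexity of Agnostic Multiclass Active Learning:\\
Unbounded Label Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke (2025) determined the leading term in the number of labels needed for agnostic active learning with finitely many classes. His analysis rests on uniform convergence and leaves unbounded label spaces open. We settle this case up to logarithmic factors. Suppose that a class has Natarajan dimension $\Nat$ and DS dimension $\DS$, and that its best error is at most $\beta$. Then excess error $\eps$ can be reached with
\[
\frac{\Nat\cdot\beta^2}{\eps^2}+\DS\cdot\Big(1+\frac{\beta}{\eps}\Big)+\frac{\Nat}{\eps}
\]
label queries, up to logarithmic factors that do not involve the number of labels. The first two terms are necessary for every class with $\Nat\ge2$. The third is necessary for some class with any given pair of dimensions. The bound is new even without noise: passive learning needs $\Omega(\DS/\eps)$ labels, whereas $\widetilde O(\DS+\Nat/\eps)$ queries always suffice.

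The proof carries the self-adaptive multiplicative-weights method of Cohen et al.\ (2025) from the label space to the instance space. Learning \emph{how} to correct a given classifier requires the DS dimension. We show that learning \emph{where} to correct it requires only the Natarajan dimension, and only at the realizable rate.
\end{abstract}

\section{Introduction}

An active learner sees unlabeled data for free and pays for each label it requests. Labels tend to be expensive when there are many possible answers, as when an annotator must write a translation or name an entity. It is therefore desirable to have guarantees for active learning that do not deteriorate with the number of labels.

For binary classification the picture is now clear. Let $\beta$ bound the error of the best hypothesis, and let $\eps$ be the target excess error. Passive learning takes $\widetilde\Theta(\VC\cdot\beta/\eps^2+\VC/\eps)$ labels. Active learners need $\Omega(\VC\cdot\beta^2/\eps^2)$ queries \cite{Kaa06,BDL09}, and for some classes they need $\Omega(\VC/\eps)$ queries even when $\beta=0$ \cite{Das05,HY15}. For many years the leading term was matched only under assumptions on the class or the distribution. Hanneke \cite{Han25} removed these assumptions and proved the bound
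\[
O\Big(\frac{\VC\cdot\beta^2}{\eps^2}\Big)+\widetilde O\Big(\frac{\VC}{\eps}\Big).
\]
His result extends to finitely many labels. The extension uses uniform convergence, whose cost is the graph dimension. This dimension is $O(\Nat\cdot\log|\Y|)$ for a finite label space $\Y$, but it can be infinite for learnable classes when $\Y$ is infinite \cite{Nat89,DSBS15}.

Passive learning with unbounded label spaces has a theory of its own. A class is learnable exactly when its DS dimension is finite, and this dimension can be arbitrarily large even if $\Nat=1$ \cite{DS14,BCDMY22}. Cohen, Erez, Hanneke, Koren, Mansour, Moran and Zhang \cite{CEH+25} discovered that the agnostic sample complexity involves both dimensions. Together with Pabbaraju's realizable bound \cite{Pab26}, their theorem gives $\widetilde\Theta(\Nat/\eps^2+\DS/\eps)$. The refinement for best error $\beta$ is $\widetilde\Theta(\Nat\cdot\beta/\eps^2+\DS/\eps)$ \cite{LHJG26}. To our knowledge, no better bound in terms of these dimensions was known for active learners. This raises the following question.

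\begin{center}
\emph{How many label queries does agnostic active learning require\\ when the label space is arbitrary?}
\end{center}

By analogy with the binary case, one would expect the leading term to gain a factor of $\beta$ and the realizable term $\DS/\eps$ to remain.

\paragraph{Main Result.}
The first expectation is correct, but the second is too pessimistic. The DS term also gains a factor of $\beta+\eps$, for every class. The term that does not shrink with the noise depends on the Natarajan dimension alone.

\begin{theorem}[Main, informal]\label{thm:informal}
Let $\cH\subseteq\Y^\X$, where $\Y$ is arbitrary. If the best error in $\cH$ is at most $\beta$, then an active learner that does not know $\beta$ reaches excess error $\eps$ with
\[
\widetilde O\left(\frac{\Nat\cdot\beta^2}{\eps^2}+\DS\cdot\Big(1+\frac{\beta}{\eps}\Big)+\frac{\Nat}{\eps}\right)
\]
queries. For all values $2\le\Nat\le\DS<\infty$, this is optimal up to logarithmic factors among classes with these dimensions.
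\end{theorem}

Theorem~\ref{thm:main} gives the precise statement. The following table omits logarithmic factors.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & realizable & best error $\beta$\\ \hline
passive & $\DS/\eps$ & $\Nat\,\beta/\eps^2+\DS/\eps$\\
active, finite $\Y$ \cite{Han25} & $\Nat\log|\Y|/\eps$ & $\Nat\log|\Y|\,(\beta^2/\eps^2+1/\eps)$\\
active, any $\Y$ (this paper) & $\DS+\Nat/\eps$ & $\Nat\,\beta^2/\eps^2+\DS\,(1+\beta/\eps)+\Nat/\eps$
\end{tabular}
\end{center}

Among binary classes of a given VC dimension, queries give no worst-case benefit in the realizable case. In contrast, they save a factor of $\widetilde\Omega(\min\{\DS/\Nat,1/\eps\})$ for every multiclass class.

\subsection{Technical Overview}

The learner repeatedly improves a classifier $g$. Suppose that $g$ has error at most $\eta$, and let $h^\star$ be a nearly optimal hypothesis. Two sets of examples account for the difference between their errors:
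\begin{equation}\label{eq:GB}
G=\{(x,y):h^\star(x)=y\ne g(x)\},\qquad B=\{(x,y):g(x)=y\ne h^\star(x)\}.
\end{equation}
We call the examples in $G$ \emph{corrections}. We seek a region $\Delta\subseteq\X$ of mass $O(\eta)$ outside of which $h^\star$ has no significant advantage over $g$. Inside $\Delta$ we can then run a passive learner to the coarse accuracy $\eps/\eta$. This plan follows Hanneke \cite{Han25}. The difficulty is to find $\Delta$ with $\widetilde O(\Nat/\eps)$ labels. That budget may be far too small to learn the class, and the sets $\{x:h(x)\neq g(x)\}$ may form a family of infinite VC dimension. We divide the task into three parts.

\begin{framed}
\noindent\textbf{Subproblem 1: Locating corrections.}
Given $\widetilde O(\Nat)$ random corrections and unlabeled data, build a random region $U$. In expectation, $U$ should contain most corrections, and $h^\star$ should differ from $g$ on at least half of $U$.

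\medskip
\noindent\textbf{Subproblem 2: Instance-space reduction.}
Given $\widetilde O(\Nat/\eps)$ labeled examples, build regions $\Delta_1\subseteq\dots\subseteq\Delta_n$ of mass $O(\eta)$ such that
\[
\frac1n\sum_{t=1}^n\big(P(G\setminus\Delta_t)-P(B\setminus\Delta_t)\big)\le2\eps .
\]

\noindent\textbf{Subproblem 3: Learning inside the regions.}
Given these regions, find a classifier of excess error $O(\eps)$ with $\widetilde O(\Nat\cdot\eta^2/\eps^2+\DS\cdot\eta/\eps)$ queries.
\end{framed}

\paragraph{Combining the three stages.}
We halve $\eps$ from one phase to the next and use the output of each phase as the next $g$. Then $\eta=O(\beta+\eps)$ in every phase. Summing the costs gives Theorem~\ref{thm:informal}.

\subsubsection{Locating corrections}
On an example that $g$ misclassifies, a hypothesis may predict the true label, repeat the prediction of $g$, or predict a third label. If the third case is recorded as undefined, we obtain a partial binary class of VC dimension at most $\Nat$. It follows that a hypothesis which fits $\widetilde O(\Nat)$ random corrections rarely repeats $g$ on the other corrections, although it may mislabel all of them.

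Call a set of unlabeled points \emph{heavy} if every hypothesis that fits the given corrections differs from $g$ on at least half of it. Disjoint unions of heavy sets are heavy. Hence a largest heavy subset of an unlabeled pool contains most of the corrections in the pool, since otherwise we could add the missing ones. It is also precise, because $h^\star$ is among the hypotheses that fit.

\subsubsection{Instance-space reduction}
The learner does not know which examples are corrections, so it has many candidate regions. It could repeatedly add a region in which the errors of $g$ are dense. This may take $\eta/\eps$ steps. With a fresh sample for each step, the cost would be $\Nat\cdot\eta/\eps^2$, which is the passive rate.

Cohen et al.\ \cite{CEH+25} met a similar obstacle when building a short list of labels, and we use their solution. They run multiplicative weights with one example per round. An expert is rewarded only for examples that the algorithm's \emph{own earlier draws} have not covered. Nothing can be covered twice, so the algorithm's total reward is bounded in advance. A multiplicative regret bound then shows that no expert has much left to cover.

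Our version needs two changes. First, the mass of the covered region must stay small. We therefore penalize an expert for covering examples that $g$ gets right, and we add a drawn region only with probability $\eta$. Second, no fixed region can stand in for $h^\star$ throughout the run, since a good proxy must shrink along with the uncovered corrections. Our experts are \emph{schedules} that rebuild their regions from past examples. One of them does so each time the uncovered part of $G$ halves.

\subsubsection{Learning inside the regions}
Because of the penalties, the guarantee holds only on average over $t$. We train one passive learner on the mixture of the regions $\Delta_t$. Replacing $g$ by its output on $\Delta_t$ is then good for an average $t$. The regions are nested, so a good $t$ is cheap to select.

\subsection{Connections to other recent results}

The closest works are \cite{Han25} and \cite{CEH+25}. From the first we take the plan of isolating a region of mass $O(\beta)$ and using separate classifiers inside and outside it. From the second we take the self-adaptive rewards, the reversed use of the regret bound, and the use of partial classes to expose the Natarajan dimension. We also use its passive bound as a black box. The label-space reduction of \cite{CEH+25} has since been applied to list learning \cite{Pab26}, transductive learning \cite{Dew26}, and online learning with a preview \cite{LS26}. Running it on the whole distribution would cost $\widetilde\Theta(\DS/\eps)$ labels, which our bound does not allow.

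Fast rates obtained by setting aside a noisy region also appear in learning with abstention \cite{BZ21,PZ21}. Several smaller ingredients are classical. We index experts by subsets of rounds as in \cite{BPS09}, let them switch as in \cite{HW98}, and use the product update of \cite{CMS07}. We extend a choice on a finite pool to new points by exchangeability, as in \cite{HLW94}.

Our learner is improper, and we make no claim about its running time. The term $\Nat/\eps$ is tight only in the worst case over classes. Particular classes, such as binary classes of finite star number, can avoid it \cite{HY15}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model and states the results we quote. Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:locate}--\ref{sec:inside} solve the three subproblems, and Section~\ref{sec:final} assembles the learner. The lower bounds are proved in Appendix~\ref{sec:lower}.

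\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. For a distribution $P$ on $\X\times\Y$, let $\mu$ be its marginal on $\X$. Put $\er_P(h)=P\{(x,y):h(x)\ne y\}$ and $\opt_P=\inf_{h\in\cH}\er_P(h)$. A region $\Delta\subseteq\X$ is identified with $\Delta\times\Y$. For a sequence $\bs$ of examples, $\cH_{\bs}$ is the set of $h\in\cH$ with $h(x)=y$ for all $(x,y)\in\bs$. We make the customary assumption that the events considered are measurable, as they are when $\X$ and $\Y$ are countable.

\subsection{Active learning}
An active learner has access to an i.i.d.\ sequence $(X_1,Y_1),(X_2,Y_2),\dots$ drawn from $P$. It may inspect any $X_i$ for free, while revealing $Y_i$ costs one query. The learner may be adaptive and randomized. It returns a classifier in $\Y^\X$.

\begin{definition}[Query complexity]
$\Q_\cH(\eps,\delta,\beta)$ is the least $q$ for which some active learner has the following property. For every $P$ with $\opt_P\le\beta$, with probability at least $1-\delta$, it halts after at most $q$ queries and returns $h$ with $\er_P(h)\le\opt_P+\eps$.
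\end{definition}

We write $\M_\cH(\eps,\delta)$ for the passive agnostic sample complexity. This is the number of labeled i.i.d.\ examples needed to obtain the same error guarantee for every $P$.

\subsection{Dimensions of hypothesis classes}

\begin{definition}[Natarajan and DS dimensions \cite{Nat89,DS14}]
For $\bx\in\X^d$, let $\cH|_{\bx}=\{(h(x_1),\dots,h(x_d)):h\in\cH\}$. The Natarajan dimension $d_N$ is the largest $d$ such that some $\cH|_{\bx}$ contains a product of $d$ two-element sets.

A \emph{pseudo-cube} of dimension $d$ is a finite nonempty set $V\subseteq\Y^d$ such that, for each $v\in V$ and $i\in[d]$, some member of $V$ differs from $v$ in coordinate $i$ and nowhere else. The DS dimension $d_{DS}$ is the largest $d$ such that some $\cH|_{\bx}$ contains a pseudo-cube of dimension $d$.
\end{definition}

Always $d_N\le d_{DS}$. We assume throughout that $d_N\ge1$ and $d_{DS}<\infty$.

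\begin{theorem}[Passive learning \cite{CEH+25,Pab26}]\label{thm:passive}
For $\gamma,\delta\in(0,1/8]$,
\[
\M_\cH(\gamma,\delta)=O\left(\frac{d_N\log^3(d_N/\gamma)+\log(1/\delta)}{\gamma^2}+\frac{d_{DS}\log^2(d_{DS}/\gamma)}{\gamma}\right).
\]
\end{theorem}

Theorem~3.1 of \cite{CEH+25} is this bound with $d_{DS}$ replaced by the realizable sample complexity at constant error. That quantity is $O(d_{DS})$ by \cite{Pab26}.

\subsection{Partial concept classes}
A partial class is a set of functions with values in $\{0,1,\star\}$. It shatters a set if it realizes every $\{0,1\}$-pattern on that set. Its VC dimension is the largest size of a shattered set. A $\{0,1\}$-valued function \emph{extends} a partial function if the two agree wherever the latter is not $\star$.

\begin{theorem}[Quasipolynomial Sauer--Shelah--Perles lemma \cite{AHHM21}]\label{thm:ssp}
There is a universal constant $C_0$ with the following property. Let $d\ge1$ and $N\ge2$, and consider a partial class of VC dimension at most $d$ on at most $N$ points. Then some family of at most $\exp(C_0d\log^2N)$ binary functions contains an extension of every member of the class.
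\end{theorem}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/32]$, $\delta\in(0,1/8]$ and $\beta\in[0,1/2]$. Put $R=2+\beta/\eps$ and $L=\log(d_N/(\eps\delta))$. All implicit constants below are universal.
\begin{enumerate}[label=(\roman*)]
\item For every $\cH$, the query complexity $\Q_\cH(\eps,\delta,\beta)$ is
\[
O\left(\frac{\beta^2}{\eps^2}\Big(d_N\log^3(d_NR)+\log\frac1\delta\Big)
+d_{DS}\Big(\frac\beta\eps+\log\frac1\eps\Big)\log^2(d_{DS}R)
+\frac{d_NL^5}{\eps}\right).
\]
The learner does not need to know $\beta$.
\item For every $\cH$,
\[
\Q_\cH(\eps,\delta,\beta)=\Omega\left((d_N-1)\frac{\beta^2}{\eps^2}+(d_{DS}-1)\Big(1+\frac\beta\eps\Big)\right).
\]
\item For all integers $1\le d\le d'$, there is a class $\cH$ with $d_N=d$ and $d_{DS}=d'$ such that $\Q_\cH(\eps,\delta,\beta)\ge\Q_\cH(\eps,\delta,0)=\Omega(d/\eps)$.
\end{enumerate}
\end{theorem}

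The rest of this section proves part (i). In Sections~\ref{sec:locate}--\ref{sec:inside}, the parameters $\eps,\delta\in(0,1/8]$ refer to a single phase, and $L=\log(d_N/(\eps\delta))$. We fix a distribution $P$, a classifier $g\in\Y^\X$, and a hypothesis $h^\star\in\cH$. The sets $G$ and $B$ are those of \eqref{eq:GB}, and
\[
E=\{(x,y):y\ne g(x)\}\supseteq G .
\]
The hypothesis $h^\star$ appears only in the analysis.

\subsection{Locating corrections}\label{sec:locate}

Put $J=\lfloor\log_2(1/\eps)\rfloor+1$ and $\delta'=\delta/(2J+3)$. Let $k=\lceil C_1d_NL^2\rceil$ and $m=\lceil k/\eps\rceil$. Since $\log(k+m)=O(L+\log C_1)$, a large enough universal constant $C_1$ ensures that
\begin{equation}\label{eq:k}
\exp\big(C_0d_N\log^2(k+m)-k/32\big)\le\eps\delta'/32 .
\end{equation}

\begin{definition}[Heavy sets and their regions]\label{def:heavy}
Let $\bs$ be a sequence of examples, let $\Delta\subseteq\X$, and let $\bx\in\X^m$. A set $A\subseteq\{i\in[m]:x_i\notin\Delta\}$ is \emph{heavy} if
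\[
|\{i\in A:h(x_i)\ne g(x_i)\}|\ge|A|/2\qquad\text{for every }h\in\cH_{\bs}.
\]
The empty set is heavy. Let $A(\bs,\Delta,\bx)$ be the lexicographically first heavy set of maximum size.

A \emph{seed} is a pair $\zeta=(\bx,\iota)$, where $\bx\sim\mu^m$ and $\iota$ is independent and uniform in $[m]$. Write $\bx^{\iota\gets x}$ for $\bx$ with its $\iota$th entry replaced by $x$, and define
\[
U(\bs,\Delta,\zeta)=\{x\in\X:\iota\in A(\bs,\Delta,\bx^{\iota\gets x})\}\subseteq\X\setminus\Delta .
\]
\end{definition}

Drawing a seed costs no queries. Replacing an entry of an i.i.d.\ pool by a fresh draw does not change its distribution. Hence, for fixed $\bs$ and $\Delta$ and every $C\subseteq\X\times\Y$,
\begin{equation}\label{eq:exchange}
\E_\zeta\,P\big(C\cap U(\bs,\Delta,\zeta)\big)=\frac1m\,\E\,\big|\{i\in A(\bs,\Delta,\bx):(x_i,y_i)\in C\}\big| ,
\end{equation}
where $((x_i,y_i))_{i\in[m]}\sim P^m$ on the right.

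\begin{lemma}[Precision]\label{lem:precision}
If $h^\star\in\cH_{\bs}$, then $U=U(\bs,\Delta,\zeta)$ satisfies
\[
\E_\zeta\,P(U\setminus E)\le\E_\zeta\,P(U\cap E)+2P(B\setminus\Delta).
\]
\end{lemma}

\begin{proof}
Apply the definition of a heavy set to $h^\star$. By \eqref{eq:exchange},
\[
\E_\zeta\,\mu(U)\le2\,\E_\zeta\,\mu(U\cap\{h^\star\ne g\}).
\]
An example in $U\cap\{h^\star\ne g\}$ lies either in $U\cap E$ or in $B\setminus\Delta$. Now use $\mu(U)=P(U\cap E)+P(U\setminus E)$.
\end{proof}

The next lemma holds simultaneously for all enlargements of a region. This will let us apply it to regions chosen adaptively.

\begin{lemma}[Recall]\label{lem:recall}
Let $\Delta_0\subseteq\X$ satisfy $a:=P(G\setminus\Delta_0)\ge\eps$. Let $\bs$ consist of $k$ independent draws from $P(\cdot\mid G\setminus\Delta_0)$. With probability at least $1-\delta'$ over $\bs$, every $\Delta\supseteq\Delta_0$ satisfies
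\[
\E_\zeta\,P\big(G\cap U(\bs,\Delta,\zeta)\big)\ge P(G\setminus\Delta)-a/4 .
\]
\end{lemma}

\begin{proof}
Draw $((x_i,y_i))_{i\in[m]}\sim P^m$ independently of $\bs$. Let $N$ be the number of these examples that lie in $G\setminus\Delta_0$, and let
\[
M=\max_{h\in\cH_{\bs}}\big|\{i:(x_i,y_i)\in G\setminus\Delta_0,\ h(x_i)=g(x_i)\}\big| .
\]
The maximum is over a nonempty set, because $h^\star\in\cH_{\bs}$.

\emph{Step 1: a largest heavy set misses at most $2M$ corrections.}
Fix $\Delta\supseteq\Delta_0$. Put $A=A(\bs,\Delta,\bx)$ and $D=\{i\notin A:(x_i,y_i)\in G\setminus\Delta\}$. Each $h\in\cH_{\bs}$ agrees with $g$ on at most $M$ indices of $D$. If $|D|>2M$, then $D$ is nonempty and heavy. The disjoint union $A\cup D$ is then heavy, contrary to the choice of $A$. So $|D|\le2M$, and \eqref{eq:exchange} gives
\begin{equation}\label{eq:missM}
\E_\zeta\,P\big(G\cap U(\bs,\Delta,\zeta)\big)\ge P(G\setminus\Delta)-\frac2m\,\E[M\mid\bs].
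\end{equation}
The last term does not depend on $\Delta$.

\emph{Step 2: $M$ is small.}
Associate with each $h\in\cH$ a partial function on $E$:
\[
\tilde h(x,y)=\begin{cases}1&\text{if }h(x)=y,\\0&\text{if }h(x)=g(x),\\\star&\text{otherwise.}\end{cases}
\]
If these functions shatter $(x'_1,y'_1),\dots,(x'_r,y'_r)$, then $\cH|_{(x'_1,\dots,x'_r)}$ contains $\prod_j\{y'_j,g(x'_j)\}$. Their VC dimension is therefore at most $d_N$.

Condition on $N$. The $k$ examples of $\bs$ and the $N$ pool examples in $G\setminus\Delta_0$ are i.i.d. Condition further on the multiset of these $k+N$ examples. Then $\bs$ occupies a uniformly random set of $k$ of its positions. By Theorem~\ref{thm:ssp}, fix a family of at most $\exp(C_0d_N\log^2(k+m))$ binary functions that extends every $\tilde h$ on these examples.

If $M\ge(k+N)/32$, then some function in this family vanishes on at least a $1/32$ fraction of the positions and equals $1$ on all of $\bs$. For a given function, this has probability at most $(31/32)^k\le e^{-k/32}$. A union bound and \eqref{eq:k} show that
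\[
\P\big(M\ge(k+N)/32\big)\le\eps\delta'/32 .
\]
By Markov's inequality, with probability at least $1-\delta'$ over $\bs$, the conditional probability of this event given $\bs$ is at most $\eps/32$. For such $\bs$, using $M\le m$ and $k\le m\eps\le ma$,
\[
\E[M\mid\bs]\le\frac{k+ma}{32}+\frac{m\eps}{32}\le\frac{3ma}{32}.
\]
Substituting into \eqref{eq:missM} proves the lemma.
\end{proof}

\subsection{Instance-space reduction}\label{sec:mw}

We now run multiplicative weights for $n$ rounds. A \emph{schedule} $\sigma$ consists of at most $J$ disjoint intervals of $[n]$, together with, for each interval, a set of $k$ rounds that precede it. In a round $t$ inside one of these intervals, $\sigma$ is \emph{awake}, and $\sigma(t)\subseteq[t-1]$ denotes the set attached to that interval. In all other rounds $\sigma$ is \emph{asleep}. The \emph{empty schedule} is always asleep.

Let $\cS$ be the set of schedules. Then $|\cS|\le(n^{k+2}+1)^J\le n^{(k+3)J}$. Put
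\[
\Gamma=3+2\log|\cS|+4\log(1/\delta'),\qquad n=\lceil C_2kL^2/\eps\rceil=O(d_NL^4/\eps).
\]
We have $J=O(L)$ and $\log n=O(L+\log C_2)$. Thus a large enough universal constant $C_2$ ensures that
\begin{equation}\label{eq:n}
5\Gamma+3kJ\le n\eps .
\end{equation}

\begin{framed}
\noindent\textbf{Algorithm 1:} $\mathsf{Regions}(g,\eta,\eps,\delta)$

\smallskip
\noindent Set $\Delta_1=\emptyset$. Let the weights $w_1$ give $1/2$ to the empty schedule and divide $1/2$ equally among the other schedules. For $t=1,\dots,n$:
\begin{enumerate}[itemsep=1pt]
\item Draw a fresh seed $\zeta_t$. If $\sigma$ is asleep, put $U_t(\sigma)=\emptyset$. Otherwise put
\[
U_t(\sigma)=U\big(((X_i,Y_i))_{i\in\sigma(t)},\Delta_t,\zeta_t\big).
\]
\item Draw $\sigma_t$ from the distribution $p_t\propto w_t$. With probability $\eta$, set $\Delta_{t+1}=\Delta_t\cup U_t(\sigma_t)$. Otherwise set $\Delta_{t+1}=\Delta_t$.
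\item Query a fresh example $(X_t,Y_t)$. Define the rewards
\[
r_t(\sigma)=\ind\{X_t\in U_t(\sigma)\}\Big(\ind\{Y_t\ne g(X_t)\}-\tfrac1{11}\ind\{Y_t=g(X_t)\}\Big),
\]
and update $w_{t+1}(\sigma)=w_t(\sigma)(1+r_t(\sigma))$.
\end{enumerate}
Return $\Delta_1\subseteq\dots\subseteq\Delta_{n+1}$.
\end{framed}

Since $U_t(\sigma)$ avoids $\Delta_t$, no reward is available on the region covered by earlier draws.

\begin{theorem}\label{thm:mw}
Let $\eta\in(0,1]$ satisfy $\er_P(g)\le\eta$. Algorithm~1 makes $n=O(d_NL^4/\eps)$ queries, and $\E\,\mu(\Delta_{n+1})\le20\eta$. Moreover, for each fixed $h^\star\in\cH$, with probability at least $1-\delta$,
\begin{equation}\label{eq:outside}
\frac1n\sum_{t=1}^n\big(P(G\setminus\Delta_t)-P(B\setminus\Delta_t)\big)\le2\eps .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathscr F_t$ be the history before round $t$, and let $\mathscr G_t$ be this history together with $\zeta_t$. Put $\Phi_t=\sum_\sigma w_t(\sigma)$, so that $\Phi_1=1$ and $\Phi_{t+1}=\Phi_t(1+\langle p_t,r_t\rangle)$. By step~2 of the algorithm, every $C\subseteq\X\times\Y$ satisfies
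\begin{equation}\label{eq:growth}
\E\big[P(C\cap(\Delta_{t+1}\setminus\Delta_t))\mid\mathscr G_t\big]=\eta\sum_\sigma p_t(\sigma)\,P(C\cap U_t(\sigma)).
\end{equation}

\emph{Step 1: the region is small.}
The empty schedule keeps its weight, so $\Phi_{n+1}\ge1/2$. Hence $\sum_t\langle p_t,r_t\rangle\ge\log\Phi_{n+1}\ge-\log2$. Take expectations, and apply \eqref{eq:growth} to $E$ and to its complement. This gives
\[
\E\,P(\Delta_{n+1}\cap E)-\tfrac1{11}\E\,P(\Delta_{n+1}\setminus E)\ge-\eta\log2 .
\]
As $P(E)\le\eta$, we obtain $\E\,\mu(\Delta_{n+1})\le\eta+11(1+\log2)\eta\le20\eta$.

\emph{Step 2: the algorithm earns little.}
Put
\[
\lambda_t=\sum_\sigma p_t(\sigma)P(E\cap U_t(\sigma)),\qquad Z_t=\frac1\eta\,P\big(E\cap(\Delta_{t+1}\setminus\Delta_t)\big).
\]
The sets $\Delta_{t+1}\setminus\Delta_t$ are disjoint, so $\sum_tZ_t\le1$. By \eqref{eq:growth}, $\E[Z_t\mid\mathscr G_t]=\lambda_t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E[e^{-Z_t}\mid\mathscr G_t]\le e^{-\lambda_t/2}$. Dropping the penalty from the rewards gives $\E[\Phi_{t+1}/\Phi_t\mid\mathscr G_t]\le e^{\lambda_t}$. Therefore both
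\[
\exp\Big(\sum_t(\lambda_t/2-Z_t)\Big)\qquad\text{and}\qquad\Phi_{n+1}\exp\Big(-\sum_t\lambda_t\Big)
\]
have expectation at most $1$. By Markov's inequality, with probability at least $1-2\delta'$,
\begin{equation}\label{eq:alg}
\log\Phi_{n+1}\le\sum_t\lambda_t+\log(1/\delta')\le2+3\log(1/\delta').
\end{equation}

\emph{Step 3: every schedule earns little.}
Define
\[
u_t^+(\sigma)=\E[P(U_t(\sigma)\cap E)\mid\mathscr F_t],\qquad u_t^-(\sigma)=\E[P(U_t(\sigma)\setminus E)\mid\mathscr F_t].
\]
These expectations are over the seed $\zeta_t$. Given $\mathscr F_t$, the weight of $\sigma$ is doubled with probability $u_t^+(\sigma)$, multiplied by $10/11$ with probability $u_t^-(\sigma)$, and otherwise unchanged. With $v_t(\sigma)=u_t^+(\sigma)/2-u_t^-(\sigma)/10$, it follows that
\[
\E\big[w_t(\sigma)/w_{t+1}(\sigma)\mid\mathscr F_t\big]=1-v_t(\sigma)\le e^{-v_t(\sigma)} .
\]
So $\exp(\sum_tv_t(\sigma))\,w_1(\sigma)/w_{n+1}(\sigma)$ has expectation at most $1$. Apply Markov's inequality and a union bound over $\cS$. Also use $w_{n+1}(\sigma)\le\Phi_{n+1}$, the bound $w_1(\sigma)\ge1/(2|\cS|)$, and \eqref{eq:alg}. With probability at least $1-3\delta'$, all $\sigma\in\cS$ satisfy
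\begin{equation}\label{eq:experts}
\sum_{t=1}^nv_t(\sigma)\le\log\Phi_{n+1}+\log(2|\cS|)+\log(|\cS|/\delta')\le\Gamma .
\end{equation}

\emph{Step 4: some schedule tracks $h^\star$.}
Put $a_t=P(G\setminus\Delta_t)$ and $b_t=P(B\setminus\Delta_t)$. The sequence $a_t$ is nonincreasing, and $a_t$ is determined by $\mathscr F_t$. Let $t_1=1$. Let $t_{j+1}$ be the first round $t\le n$ with $a_t<a_{t_j}/2$, or $n+1$ if there is no such round. Call $[t_j,t_{j+1})$ an \emph{epoch} if $t_j\le n$ and $a_{t_j}\ge\eps$. There are at most $J$ epochs, and $a_t<\eps$ in every round outside them.

For the analysis, extend $(X_t,Y_t)_{t\le n}$ to an infinite i.i.d.\ sequence. For epoch $j$, let $I_j$ consist of the first $k$ indices $t\ge t_j$ with $(X_t,Y_t)\in G\setminus\Delta_{t_j}$. Let $\bs_j$ be the corresponding examples, and put $\tau_j=\max I_j$.

Whether an epoch starts at $t$ is determined by $\mathscr F_t$. Hence, given the history before $t_j$, the examples from round $t_j$ onward are i.i.d.\ from $P$. This has two consequences.
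\begin{enumerate}[label=(\alph*)]
\item The sequence $\bs_j$ consists of $k$ independent draws from $P(\cdot\mid G\setminus\Delta_{t_j})$. Except with probability $\delta'$, it satisfies the conclusion of Lemma~\ref{lem:recall} with $\Delta_0=\Delta_{t_j}$.
\item By a Chernoff bound, $\tau_j-t_j+1\le\lceil2k/a_{t_j}\rceil$ except with probability $e^{-k/4}\le\delta'$. In that case the sum of $a_t$ over the rounds $t\le\tau_j$ of epoch $j$ is at most $3k$.
\end{enumerate}
With probability at least $1-(2J+3)\delta'=1-\delta$, both statements hold for every epoch and \eqref{eq:experts} holds as well. Assume that this happens.

Let $\sigma^\star$ be awake exactly in the rounds $t>\tau_j$ of each epoch $j$, with $\sigma^\star(t)=I_j$. This schedule depends on the data, which is permitted because \eqref{eq:experts} holds for all schedules. Consider a round $t$ of epoch $j$ in which it is awake. We have $\Delta_t\supseteq\Delta_{t_j}$ and $a_t\ge a_{t_j}/2$. Since $G\subseteq E$, statement (a) gives
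\[
u_t^+(\sigma^\star)\ge a_t-a_{t_j}/4\ge a_t/2 .
\]
Since $h^\star\in\cH_{\bs_j}$, Lemma~\ref{lem:precision} gives $u_t^-(\sigma^\star)\le u_t^+(\sigma^\star)+2b_t$. Consequently,
\[
v_t(\sigma^\star)\ge\tfrac25u_t^+(\sigma^\star)-\tfrac15b_t\ge\tfrac15(a_t-b_t).
\]
When $\sigma^\star$ is asleep, $v_t(\sigma^\star)=0$. By \eqref{eq:experts}, the awake rounds thus contribute at most $5\Gamma$ to $\sum_t(a_t-b_t)$. The other rounds inside epochs contribute at most $3kJ$ by (b). The rounds outside epochs contribute at most $n\eps$. Now \eqref{eq:n} gives \eqref{eq:outside}.
\end{proof}

Neither the algorithm nor its analysis has used the DS dimension so far.

\subsection{Learning inside the regions}\label{sec:inside}

\begin{framed}
\noindent\textbf{Algorithm 2:} $\mathsf{Improve}(g,\eta,\eps,\delta)$
\begin{enumerate}[itemsep=1pt]
\item Make $\ell=\lceil\log_2(5/\delta)\rceil$ independent runs of $\mathsf{Regions}(g,\eta,\eps,\delta/(5\ell))$.
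\item For every run, estimate $\mu(\Delta_{n+1})$ and $\rho=\frac1n\sum_{t\le n}\mu(\Delta_t)$ from unlabeled data. Use accuracy $\eps$ and total failure probability $\delta/5$. Keep the run with the smallest estimate of $\mu(\Delta_{n+1})$. If its estimate of $\rho$ is at most $2\eps$, return $g$.
\item Let $P'$ be the law of $(X,Y)\sim P$ conditioned on $X\in\Delta_T$, where $T$ is independent and uniform in $[n]$. Run an optimal passive learner on $P'$, with accuracy $\eps/(42\eta)$ and failure probability $\delta/5$. Call its output $\hat h$.
\item For $t\in[n]$, let $g_t$ equal $\hat h$ on $\Delta_t$ and $g$ elsewhere. Query $O(\eta^2\eps^{-2}\log(1/\delta))$ examples from $P(\cdot\mid\Delta_{n+1})$, and return a classifier $g_t$ with the fewest mistakes on them.
\end{enumerate}
\end{framed}

The conditional distributions in steps~3 and~4 are sampled by rejecting unlabeled points. Each example therefore costs one query.

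\begin{proposition}\label{prop:improve}
Suppose that $\max\{\er_P(g),\eps\}\le\eta\le1$. With probability at least $1-\delta$, Algorithm~2 returns a classifier of error at most $\opt_P+6\eps$. The number of queries is at most
\[
\M_\cH\Big(\frac{\eps}{42\eta},\frac\delta5\Big)+O\Big(\frac{\eta^2}{\eps^2}\log\frac1\delta+\frac{d_NL^5}{\eps}\Big).
\]
\end{proposition}

\begin{proof}
The query bound follows from Theorem~\ref{thm:mw} and $\ell=O(L)$. For the error bound, fix $h^\star\in\cH$ with $\er_P(h^\star)\le\opt_P+\eps$.

By Theorem~\ref{thm:mw} and Markov's inequality, each run has $\mu(\Delta_{n+1})\le40\eta$ with probability at least $1/2$. Thus, except with probability $3\delta/5$, some run satisfies this bound, all runs satisfy \eqref{eq:outside}, and all estimates are accurate. The run that is kept then satisfies \eqref{eq:outside} and
\[
\rho\le\mu(\Delta_{n+1})\le40\eta+2\eps\le42\eta .
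\]
Define $a_t=P(G\setminus\Delta_t)$ and $b_t=P(B\setminus\Delta_t)$ for this run.

Suppose that the algorithm returns $g$ in step~2, so that $\rho\le3\eps$. For every $t$,
\[
\er_P(g)-\er_P(h^\star)=P(G)-P(B)\le a_t-b_t+\mu(\Delta_t).
\]
Averaging over $t$ bounds the left side by $5\eps$, as required.

Otherwise $\rho\ge\eps$, and the rejection sampling terminates almost surely. Split each error into its parts inside and outside $\Delta_t$. Except with a further probability of $\delta/5$,
\begin{equation}\label{eq:avg}
\frac1n\sum_{t=1}^n\er_P(g_t)-\er_P(h^\star)
=\rho\big(\er_{P'}(\hat h)-\er_{P'}(h^\star)\big)+\frac1n\sum_{t=1}^n(a_t-b_t)\le3\eps .
\end{equation}

It remains to analyze step~4. Let $\hat E$ be the set of examples that $\hat h$ misclassifies. The loss of $g_t$ is
\[
\ind_E+\ind_{\Delta_t\cap\hat E}-\ind_{\Delta_t\cap E}.
\]
Each of the families $(\Delta_t\cap\hat E)_t$ and $(\Delta_t\cap E)_t$ is a chain. By the Dvoretzky--Kiefer--Wolfowitz inequality, the sample in step~4 estimates the conditional probabilities of all their members to within $\eps/(168\eta)$, except with probability $\delta/5$. The selected classifier is then within $\eps/(42\eta)$ of the best $g_t$ under $P(\cdot\mid\Delta_{n+1})$. All the $g_t$ agree outside $\Delta_{n+1}$, so it is within $\eps$ of the best $g_t$ under $P$. By \eqref{eq:avg}, its error is at most $\er_P(h^\star)+4\eps$.
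\end{proof}

\subsection{Algorithm and proof of upper bound}\label{sec:final}

We return to the parameters of Theorem~\ref{thm:main}. Put $\eps_i=2^{-i}$, let $I$ be the least integer with $6\eps_I\le\eps$, and put $\delta_i=2^{i-I-2}\delta$.

\begin{framed}
\noindent\textbf{Algorithm 3:} the active learner

\smallskip
\noindent Let $g^{(2)}$ be any classifier. For $i=3,\dots,I$:
\begin{enumerate}[itemsep=1pt]
\item Query $O(\log(1/\delta_i)/\eps_i)$ fresh examples, and let $\hat p_i$ be the error rate of $g^{(i-1)}$ on them.
\item Set $\eta_i=\min\{1,2\hat p_i+\eps_i\}$ and $g^{(i)}=\mathsf{Improve}(g^{(i-1)},\eta_i,\eps_i,\delta_i)$.
\end{enumerate}
Return $g^{(I)}$.
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We show by induction that $\er_P(g^{(i)})\le\opt_P+6\eps_i$. This is trivial for $i=2$. Assume it for $i-1$, and write $p=\er_P(g^{(i-1)})\le\beta+12\eps_i$. By Chernoff bounds, with probability at least $1-\delta_i$,
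\[
(p-\eps_i)/2\le\hat p_i\le2p+\eps_i .
\]
It follows that
\[
\max\{p,\eps_i\}\le\eta_i\le4p+3\eps_i\le4\beta+51\eps_i .
\]
Proposition~\ref{prop:improve} now gives the claim for $i$, except with a further probability of $\delta_i$. The total failure probability is at most $\sum_i2\delta_i\le\delta$, and the final excess error is at most $6\eps_I\le\eps$.

We count the queries on the same event. Put $R_i=2+\beta/\eps_i$. Then $\eta_i/\eps_i=O(R_i)$, and $R_i\le12R$ because $\eps_I>\eps/12$. Also $\log(d_N/(\eps_i\delta_i))=O(L)$. By Proposition~\ref{prop:improve} and Theorem~\ref{thm:passive}, phase $i$ makes
\[
O\left(R_i^2\Big(d_N\log^3(d_NR)+\log\frac1\delta+I-i\Big)+R_i\,d_{DS}\log^2(d_{DS}R)+\frac{d_NL^5}{\eps_i}\right)
\]
queries. Use $R_i^2\le8+2\beta^2/\eps_i^2$, and sum over $i$.
\begin{itemize}[itemsep=1pt]
\item The terms containing $\beta^2/\eps_i^2=4^{i-I}\beta^2/\eps_I^2$ give the first term of the theorem.
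\item Since $\sum_iR_i=O(\beta/\eps+\log(1/\eps))$, the terms containing $d_{DS}$ give the second.
\item The remaining terms sum to $O(d_NL^4+d_NL^5/\eps)$, which gives the third. \qedhere
\end{itemize}
\end{proof}

The factor $\log^3(d_NR)$ in the leading term comes entirely from Theorem~\ref{thm:passive}. The reduction itself loses only a constant there.

\appendix

\section{Lower bounds}\label{sec:lower}

We prove parts (ii) and (iii) of Theorem~\ref{thm:main}. The first construction adds noise to the pseudo-cube argument of \cite{DS14}. The other two are standard in binary active learning \cite{Kaa06,BDL09,Das05,HY15} and are included for completeness.

In each construction the marginal is fixed and has finite support. We may therefore assume that the learner chooses a point and receives an independent label for it. Given a budget $q$, we stop the learner before it exceeds $q$ queries, and we assign an arbitrary output to runs that are stopped or do not halt.

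Each construction uses a random target $h\in\cH$ that is Bayes optimal and has error at most $\beta$. It also has $D$ disjoint \emph{sites}, which are subsets of $\X$. Disagreeing with $h$ anywhere in a site costs excess error at least $8\eps/D$. Let $F$ be the fraction of sites on which the output disagrees with $h$. If $\E F\ge1/4$, then $\P(F>1/8)\ge1/7>\delta$. For some target, the learner then has excess error above $\eps$ with probability greater than $\delta$. So it suffices to prove that $\E F\ge1/4$.

\paragraph{The DS term.}
Assume $D=d_{DS}-1\ge1$, and take a pseudo-cube in the restriction of $\cH$ to points $x_0,\dots,x_D$. Fix a label that occurs in it at $x_0$. The members with this label form a pseudo-cube $V$ on $x_1,\dots,x_D$, and these points are the sites. Let $\Y_0$ be the finite set of labels used by $V$. Choose the restriction of $h$ uniformly from $V$.

Put $\rho=\max\{\beta,8\eps\}$ and $\gamma=8\eps/\rho$. The point $x_0$ has mass $1-\rho$ and carries its fixed label. Each site $x_i$ has mass $\rho/D$. With probability $\gamma$ its label is $h(x_i)$, and we call such a label \emph{clean}. Otherwise its label is uniform in $\Y_0$. Then $h$ is Bayes optimal, and $\er_P(h)\le\rho(1-\gamma)\le\beta$. A wrong site costs at least $\gamma\rho/D=8\eps/D$.

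Tell the learner which labels are clean. This can only help it. Given the transcript, the target is uniform on the members of $V$ that agree with the clean labels. Suppose that no clean label was seen at $x_i$, and group these members by their values off $x_i$. Since $V$ is a pseudo-cube, each group has at least two members, and they have distinct labels at $x_i$. The output is therefore wrong at $x_i$ with conditional probability at least $1/2$.

The expected number of clean labels is at most $\gamma q$. So $\E F\ge1/4$ whenever $\gamma q\le D/2$, and
\[
\Q_\cH(\eps,\delta,\beta)>\frac{D}{2\gamma}=(d_{DS}-1)\max\Big\{\frac{\beta}{16\eps},\frac12\Big\}.
\]

\paragraph{The leading Natarajan term.}
If $\beta<8\eps$, this term is dominated by the previous one, because $d_N\le d_{DS}$. Assume then that $\beta\ge8\eps$ and $D=d_N-1\ge1$. Take points $x_0,\dots,x_D$ on which $\cH$ contains a product of pairs of labels. The point $x_0$ has mass $1-2\beta$ and a fixed label from its pair. Each site $x_i$ has mass $2\beta/D$, and $h(x_i)$ is chosen independently and uniformly from its pair.

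Put $\gamma=4\eps/\beta\le1/2$. The label at $x_i$ is $h(x_i)$ with probability $(1+\gamma)/2$, and is the other label of the pair otherwise. Then $h$ is Bayes optimal, $\er_P(h)\le\beta$, and a wrong site costs at least $2\beta\gamma/D=8\eps/D$.

Let $q_i$ be the number of queries at $x_i$. Compare the law of the transcript under $h$ with its law when $h(x_i)$ is flipped. By the chain rule, their Kullback--Leibler divergence is
\[
\gamma\log\frac{1+\gamma}{1-\gamma}\cdot\E[q_i\mid h]\le4\gamma^2\,\E[q_i\mid h].
\]
By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $h$ and $i$, is at most $\sqrt{2\gamma^2q/D}$. Hence $\E F\ge\frac12\big(1-\sqrt{2\gamma^2q/D}\big)$, which is at least $1/4$ when $q\le D/(8\gamma^2)$. Therefore
\[
\Q_\cH(\eps,\delta,\beta)>\frac{(d_N-1)\beta^2}{128\,\eps^2}.
\]
This completes the proof of part (ii).

\paragraph{The term $d_N/\eps$.}
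Let $\cH_1$ be the class of functions $\mathbb N\to\{0,1\}$ with at most $d$ ones. Both of its dimensions equal $d$. Put $b=\lfloor1/(8\eps)\rfloor\ge4$. The sites are $D=d$ disjoint blocks of $b$ points, and the marginal is uniform on their union. The target has a single one in each block, at independent uniform positions, and there is no noise. A wrong site costs at least $1/(db)\ge8\eps/d$.

Fix a block $j$, the learner's randomness, and the target outside this block. Consider the run in which every query in block $j$ is answered by $0$. With probability at most $1/4$, the position of the one is among the first $\lfloor b/4\rfloor$ queries that this run makes in the block. If it is not, then the real run either makes more than $b/4$ queries in the block or coincides with the all-zero run. In the latter case its output is correct on the block for at most one position of the one. Writing $q_j$ for the number of queries in block $j$, we obtain
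\[
\P(\text{the output is correct on block }j)\le\frac14+\frac1b+\frac{4\,\E q_j}{b}.
\]
If $q\le db/16$, the average of the right side over $j$ is at most $3/4$. Thus $\Q_{\cH_1}(\eps,\delta,0)>db/16=\Omega(d/\eps)$.

It remains to raise the DS dimension to $d'$. Brukhim et al.\ \cite{BCDMY22} proved that for every $d'$ there is a pseudo-cube of dimension $d'$ whose Natarajan dimension is $1$. View it as a class $\cH_2$ on $d'$ new points with new labels. Extend each of $\cH_1$ and $\cH_2$ to the domain of the other by its own new constant label, and let $\cH$ be the union of the two extended classes.

Hypotheses from different parts disagree everywhere. Hence, in a cube or pseudo-cube of dimension at least two, neighbors come from the same part. Such a cube or pseudo-cube also cannot use a point on which that part is constant. It follows that $d_N=\max\{d,1\}=d$ and $d_{DS}=\max\{d,d'\}=d'$. The distributions above are realizable by $\cH$, which proves part (iii). \qed

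\end{document}
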